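\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}

\title{Block Stacking with Several Blocks per Layer,\\ Reversible Pebbling, and Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
How far beyond the edge of a table can $n$ blocks of arbitrary widths and masses reach if they may be placed side by side as well as on top of each other? In the standard two-dimensional model without friction, we bound the overhang in terms of an explicit function $\Phi$ of the widths and masses. If weightless vertical props may be inserted between the blocks, $\Phi$ is the maximum overhang up to a constant factor. If there are no props but all blocks have the same height, it is the maximum overhang up to a factor $2^{O(\sqrt{\log n})}$. In both cases, a corresponding stack can be found in polynomial time. The unusual factor comes from the pebble game of reversible computation, and it reflects a real effect: making just one of $n$ identical blocks sufficiently heavy raises the maximum overhang from order $n^{1/3}$ to $n/2^{\Theta(\sqrt{\log n})}$. Finally, for arbitrary heights and without props, we prove that it is NP-hard to approximate the maximum overhang within a factor $n^{1-\epsilon}$, while a factor $2n$ is trivial.
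\end{abstract}

\section{Introduction.}

Given a box of blocks of assorted sizes and materials, how far beyond the edge of a table can we build? For $n$ identical blocks, the answer is known. The familiar harmonic stack, with one block per layer, has an overhang of order $\log n$. Hall~\cite{hall} showed that several blocks per layer do better. Paterson and Zwick~\cite{pz} then built brick walls with an overhang of order $n^{1/3}$, and Paterson, Peres, Thorup, Winkler, and Zwick~\cite{pptwz} proved that this order is optimal. For recent exact and numerical work on identical blocks, see~\cite{zha}.

For unequal blocks, research has concentrated on stacks with one block per layer. Treeby~\cite{treeby} treated masses proportional to the widths. Gmeiner and Schulz~\cite{gs} allowed arbitrary half-widths $w_i$ and masses $m_i$. They proved that the resulting Block-Stacking Problem is NP-hard and gave a $(2+\epsilon)$-approximation algorithm. They also showed that the version without counterweights, whose objective is
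\begin{equation}\label{eq:single}
\sum_i \frac{w_i m_i}{m_1+\dots+m_i},
\end{equation}
is equivalent to the Airplane Refueling Problem. That problem has an approximation scheme~\cite{gamzu}, and Harks~\cite{harks} recently proved it NP-complete.

Identical blocks already show that the restriction to one block per layer can sacrifice almost all of the attainable overhang. We remove this restriction for blocks of arbitrary widths and masses, a setting for which we know of no published bounds or algorithms. Let $M$ be the total mass of the blocks. For a set $G$ of blocks, let $m(G)$ be its mass and let $\|G\|=(\sum_{i\in G}w_i^3)^{1/3}$. Our answer is expressed through the quantity
\begin{equation}\label{eq:phi}
\Phi=\max\Big\{\sum_{k\ge0}\|G_k\| \;:\; G_0,G_1,\dots \text{ disjoint},\ m(G_k)\le M/2^k\Big\}.
\end{equation}
In~\eqref{eq:single}, each doubling of the accumulated mass earns roughly an average of the widths involved. In~\eqref{eq:phi}, each doubling earns their $\ell_3$-norm. Moreover, a group need not be heavy enough to cause its own doubling. As in Figure~\ref{fig:pincer}, levers can divide the weight of one heavy block among many groups.

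\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5]
\fill[gray!45] (-5,-0.6) rectangle (1,0);
\foreach \j in {0,1,2,3}
  \draw[fill=gray!12] ({2*\j-3},{0.5*\j}) rectangle ({2*\j+3},{0.5*\j+0.5});
\foreach \j in {1,2,3}{
  \draw[fill=gray!12] ({2*\j-3},{5-\j}) rectangle ({2*\j+3},{5.5-\j});
  \draw ({2*\j-0.1},{5.5-\j}) rectangle ({2*\j+0.1},{6-\j});}
\foreach \j in {0,1,2}
  \draw ({2*\j-2.1},{0.5*\j+0.5}) rectangle ({2*\j-1.9},{5-\j});
\draw[fill=black!70] (-3,5) rectangle (3,5.5);
\end{tikzpicture}
\caption{The weight of the dark block is halved repeatedly on its way to the right and collected again on its way back.}
\label{fig:pincer}
\end{figure}

In Section~\ref{sec:upper}, we prove that no stack has an overhang greater than $13\Phi$. Whether this bound can be approached depends on the heights of the blocks, which play no role when there is one block per layer. If vertical gaps may be bridged by weightless props, Section~\ref{sec:props} constructs a stack with overhang $\Omega(\Phi)$. If props are not allowed but the blocks have equal height, Section~\ref{sec:equal} achieves $\Phi/2^{O(\sqrt{\log n})}$. Both constructions take polynomial time, so they are approximation algorithms with ratios $O(1)$ and $n^{o(1)}$, respectively.

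The second construction turns Bennett's pebble game~\cite{bennett}, devised for reversible computation, into a brick wall. Section~\ref{sec:heavy} shows that its loss relative to $\Phi$ is unavoidable. If one of $n$ identical blocks is made sufficiently heavy, then $\Phi$ is of order $n$, but the maximum overhang is $n/2^{\Theta(\sqrt{\log n})}$. With the same blocks, one block per layer gives only $O(\log n)$, and a diamond with a heavy load on top (see~\cite{pz}) gives order $\sqrt n$.

Finally, if the heights are arbitrary and there are no props, Section~\ref{sec:hard} shows that it is NP-hard to approximate the maximum overhang within a factor $n^{1-\epsilon}$, for every fixed $\epsilon>0$. Thus, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a substantially better guarantee than the one that places only the widest block.

\section{Stacks with Several Blocks per Layer.}

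Each block $i\in B=\{1,\dots,n\}$ is a rectangle with half-width $w_i$, height $h_i$, and mass $m_i$. These are positive rational numbers, encoded in binary. We write $w_{\max}=\max_i w_i$ and note that $\Phi\ge w_{\max}$. Logarithms written $\log$ have base two.

We use the model of~\cite{pptwz,pz}. The table occupies the half-line $x\le0$. A \textit{stack} places some of the blocks at or above table level, unrotated and with disjoint interiors. A block with midpoint $x_i$ \textit{covers} the interval $[x_i-w_i,x_i+w_i]$, and the \textit{overhang} is $\max_i(x_i+w_i)$. A block may exert nonnegative downward forces at finitely many points where its bottom touches the table or the top of another block. The stack is \textit{balanced} if these forces can be chosen so that, for every block $i$, the forces it exerts have the same sum and moment as the forces it receives together with its weight $m_i$ at $x_i$. Only balanced stacks are admitted.

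A \textit{prop} is a weightless vertical segment that joins the bottom of a block to the top of a lower block, or to the table, without crossing any block. It transmits a downward force. Props are allowed only where we say so.

\subsection{Loads and Potentials.}

A \textit{load} $\mu$ is a finite collection of nonnegative point forces on the real line, and $\delta_y$ is the unit force at $y$. Following~\cite{pptwz}, two loads differ by a \textit{move} on $[a,b]$ if they have the same sum and moment and coincide outside $[a,b]$. A block therefore adds its weight to the load and performs a move on the interval it covers.

As in one-dimensional potential theory~\cite{chacon}, we represent a load by its \textit{potential}
\[
U(x)=\sum_y\mu(y)\,(y-x)^+ .
\]
This function is convex and nonincreasing, with right derivative $-\mu((x,\infty))$. Two loads differ by a move on $[a,b]$ if and only if their potentials agree outside $(a,b)$. For a load on the integers, $\mu(x)=U(x-1)-2U(x)+U(x+1)$. Any convex function on the integers that agrees with $U$ outside a bounded set is, by the same formula, the potential of a load with the same sum and moment.

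\subsection{Finding Good Groups.}

Our constructions need groups that nearly attain~\eqref{eq:phi} and whose masses decrease somewhat faster. We find them by reallocating blocks according to prices, an idea from combinatorial auctions~\cite{dns}.

\begin{lemma}\label{lem:groups}
In polynomial time, one can find disjoint, possibly empty sets $G_1,\dots,G_n$ of blocks of half-width at least $w_{\max}/(6n)$ such that
\[
m(G_j)\le M/128^j \qquad\text{and}\qquad \Phi=O\Big(w_{\max}+\sum_j\|G_j\|\Big).
\]
\end{lemma}

\begin{proof}
Scale so that $w_{\max}=12n$, round the half-widths down to integers, and ignore blocks rounded to zero when forming groups. This lowers $\Phi$ by at most $n$. We maintain groups that are feasible for~\eqref{eq:phi}, initially empty, and write $\Psi=\sum_k\|G_k\|$. Give a block $i\in G_k$ the price $p_i=\lceil w_i^3/\|G_k\|^2\rceil$, and give unassigned blocks price zero. Then $p(G_k)\ge\|G_k\|$ and $p(B)\le\Psi+n$. Since $(1-\theta)^{1/3}\ge1-\theta$ on $[0,1]$, removing blocks from a group lowers its norm by at most their total price.

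Suppose there are an index $k$ and a set $H$ with
\[
m(H)\le M/2^k \qquad\text{and}\qquad \|H\|\ge p(H)+p(G_k)+1 .
\]
Then we replace $G_k$ by $H$, remove $H$ from the other groups, and update the prices. This raises $\Psi$ by at least one, so it happens at most $12n^2$ times. Only indices $k\le\log(M/\min_i m_i)$ matter. The set $H$ can be found by the knapsack dynamic program that computes the least mass for each value of the pair $(\|H\|^3,p(H))$ of polynomially bounded integers.

When no such set exists, summing over the at most $n$ nonempty groups of an optimal solution gives $\Phi-n\le2p(B)+n\le2\Psi+3n$. Hence $\Psi\ge\Phi/3$.

For each $i=0,\dots,6$, the family $(G_{7j+i})_{j\ge1}$ satisfies the required mass bounds. The union of $G_0,\dots,G_6$ can be split into $O(1)$ parts, each of which is a single block or has mass at most $M/128$. A part of the second kind is by itself a family satisfying the mass bounds. Take the best of these $O(1)$ families. Delete its blocks of half-width less than two, which costs at most $2n$, and renumber the nonempty groups consecutively.
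\end{proof}

\section{An Upper Bound.}\label{sec:upper}

Short moves raise a potential only slowly. The next lemma is the central estimate of Paterson et al.~\cite{pptwz}, recast for potentials and for moves of different lengths.

\begin{lemma}\label{lem:diffusion}
Let $V_0,\dots,V_T$ be continuous convex functions on $[-1,1]$, all at most one, with $V_0=0$ and $V_T(0)\ge1/3$. Suppose $V_t$ and $V_{t-1}$ agree outside an open interval $I_t\subseteq\mathbb R$ of length $\ell_t$. Then $\sum_t\ell_t^3\ge2/27$.
\end{lemma}

\begin{proof}
Let $F_0(x)=|x|$, and obtain $F_t$ from $F_{t-1}$ by replacing its graph over $I_t\cap[-1,1]$ by the chord. These functions are convex and increase with $t$. By induction, $V_t\le F_t$. Indeed, each end of the chord is either a point where $V_t=V_{t-1}$ or one of the points $\pm1$, where $F_t=1$, and convexity of $V_t$ gives the inequality in between.

Let $g_t=F_t-F_{t-1}$. Since $F_t'$ is constant along the chord and $g_t$ vanishes at its ends,
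\[
\int (g_t')^2=\int (F_{t-1}')^2-\int (F_t')^2, \qquad\text{so}\qquad \sum_t\int(g_t')^2\le2 .
\]
If $c$ is the midpoint of $I_t$, then $\int g_t=-\int(x-c)g_t'\le(\ell_t^3/12)^{1/2}(\int(g_t')^2)^{1/2}$. Another application of the Cauchy--Schwarz inequality yields
\[
\int(F_T-F_0)\le\Big(\frac16\sum_t\ell_t^3\Big)^{1/2}.
\]
By convexity, $F_T$ has mean at least $1/3$ on $[-1/3,1/3]$. Thus the left side is at least $2/9-1/9=1/9$.
\end{proof}

Now consider a balanced stack, possibly with props, and number its blocks by nondecreasing elevation of their bottoms. Let $\nu_t$ consist of the weights of the first $t$ blocks and the forces that the other blocks exert on them or on the table. Let $V_t$ be its potential. Then $\nu_t$ and $\nu_{t-1}$ differ by a move on the interval covered by block $t$. The load $\nu_0$ lies on the table, and the last load consists of the weights of all blocks in the stack.

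For $k\ge0$, let $z_k$ be the least $x\ge0$ such that $\nu_t((x,\infty))\le M/2^k$ for all $t$. Then $z_0=0$, and
\begin{equation}\label{eq:threshold}
z_k>0 \quad\text{implies}\quad \nu_t([z_k,\infty))>M/2^k \text{ for some } t.
\end{equation}
Let $G_k$ be the set of blocks with midpoint in $J_k=(z_k,z_{k+1}]$. The last load shows that $m(G_k)\le M/2^k$ and that every block with positive midpoint belongs to some $G_k$.

\begin{theorem}\label{thm:upper}
Whatever the heights, and with or without props, the overhang $D$ of a balanced stack is at most $13\Phi$. More precisely, for every $j\ge0$,
\begin{equation}\label{eq:tail}
D\le z_j+w_{\max}+12\sum_{k\ge j}\|G_k\| .
\end{equation}
\end{theorem}

\begin{proof}
Blocks with midpoint at most $z_j$ cover a length of at most $w_{\max}$ to the right of $z_j$. The blocks of $G_k$ together cover a length of at most $2\|G_k\|$ outside $J_k$. Remove these parts from $(z_j,D]$, for all $k\ge j$. No point to the right of all $z_k$ remains, because the protruding block covers such points. What remains of $J_k$ is an interval that is met only by blocks of $G_k$. If its endpoints are $a<b$, it suffices to show that $b-a\le10\|G_k\|$.

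Let $P=M/2^{k+1}$ and $u=\max_tV_t((a+b)/2)$. By~\eqref{eq:threshold}, $u\ge P(b-a)/2$. On $(a,b)$, every $V_t$ has slope between $-2P$ and $0$, so $V_t\le u+P(b-a)\le3u$ on $[a,b]$. Apply Lemma~\ref{lem:diffusion} to the functions $V_t/(3u)$, with $[a,b]$ rescaled to $[-1,1]$. Only blocks of $G_k$ change these functions, and therefore
\[
\sum_{i\in G_k}\Big(\frac{4w_i}{b-a}\Big)^3\ge\frac2{27}.
\]
Hence $(b-a)^3\le864\|G_k\|^3$, which proves~\eqref{eq:tail}. The case $j=0$ gives $D\le13\Phi$.
\end{proof}

\section{Block Stacking with Props.}\label{sec:props}

With props, geometry poses no obstacle. We can give each block its own range of elevations and lead each force down to the next block that covers it. To build a stack from the top, it therefore suffices to list blocks that successively add their weights and perform moves, and to put the table under the final load. A move may act on part of the load while the rest passes straight through.

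In this section, all forces and midpoints lie at integers. For positive integers $\lambda$ and $s$, a \textit{sweep} of \textit{span} $\lambda$ and \textit{step} $s$ is a set of $\lceil\lambda/s\rceil+1$ blocks of half-width at least $2s$. Sweeps can gather a load that is spread out without gaps.

\begin{lemma}\label{lem:gather}
Let $\mu$ be a load on an interval with integer ends $a,b$, where $b-a\le\lambda$, and let $\mu(x)\ge\rho>0$ for all integers $a<x<b$. Consider disjoint sweeps of span $\lambda$ with steps $s_1,s_2,\dots$. Suppose the sum of $\mu$ and the mass of the sweeps add up to at most $P$, and
\[
\sum_i s_i^2>2P\lambda/\rho .
\]
Then some of these blocks, with midpoints in $[a,b]$, concentrate the load, including their own weights, on $\lfloor y\rfloor$ and $\lceil y\rceil$, where $y$ is the resulting center of gravity. The same holds for weightless blocks.
\end{lemma}

\begin{proof}
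We use the sweeps one at a time. Let $s$ be the current step. If $b-a\le4s$, one block covers the load and finishes the job. Otherwise, let $U$ be the current potential, and set
\[
\ell(x)=\sum_z\mu(z)(z-x),\qquad \eta=\rho s^2/2,\qquad \widetilde U=\max\{U-\eta,\ \ell,\ 0\}.
\]
All functions are considered on the integers. The function $\widetilde U$ is convex, is at most $U$, and agrees with $U$ outside $(a,b)$.

Let $a'$ be the largest integer at which the nondecreasing function $U-\ell$ is at most $\eta$, and let $b'$ be the least integer at which $U$ is at most $\eta$. We have $U(b-s-1)\ge\rho(1+\dots+s)>\eta$, and symmetrically at the left end. Thus
\[
a\le a'\le a+s<b-s\le b'\le b.
\]
The function $\widetilde U$ equals $\ell$ up to $a'$, equals $U-\eta$ strictly between $a'$ and $b'$, and vanishes from $b'$ on. Since $\widetilde U\ge U-\eta$, its load lies on $[a',b']$ and is at least $\rho$ at every interior integer.

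To pass from $U$ to $\widetilde U$, use the functions
\[
U^c(x)=\max\Big\{\widetilde U(x),\ U(x)-\frac\rho2\big((x-c)^+\big)^2\Big\}.
\]
They are convex. Where the first term attains the maximum, the second difference is at least that of $\widetilde U$. At any other point, $a<x<b$ and the second difference is at least $\mu(x)-\rho\ge0$.

Moreover, $U^c$ equals $U$ up to $c$ and equals $\widetilde U$ from $c+s$ on. In particular, $U^b=U$ and $U^{a-s}=\widetilde U$, and lowering $c$ by at most $s$ is a move on $[c-s,c+s]$. So $\lceil\lambda/s\rceil+1$ moves with $c\in[a,b]$ suffice. We perform each with a block whose midpoint is the point of $[a+s,b-s]$ nearest to $c$. The weights of these blocks pass straight down and join the load after the sweep. They lie in $[a',b']$, so we can continue with this interval.

It remains to show that we finish. The number $\Gamma=\max_x\min\{U(x),U(x)-\ell(x)\}$ is nonnegative and is initially at most $\lambda$ times the sum of $\mu$. Adding a weight $m$ raises it by at most $\lambda m$. Passing to $\widetilde U$ lowers it by $\eta$, since both terms exceed $\eta$ at $x=b-s-1$. The sweeps that do not finish therefore satisfy $\sum\rho s_i^2/2\le P\lambda$, and some sweep must finish.
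\end{proof}

For a set $H$ of blocks, let $H^-$ be what remains after its three widest blocks are removed.

\begin{lemma}\label{lem:kit}
Let $L$ be a positive integer, and let $H$ be a set of blocks of half-width at least two with $\|H^-\|\ge200L$. Then $H$ contains two disjoint families of sweeps of span $6L$, each with $\sum s_i^2\ge400L^2$.
\end{lemma}

\begin{proof}
If four blocks have half-width at least $40L$, they form two sweeps of step $20L$. Otherwise, each block of $H^-$ has half-width in $[2s,4s)$ for a power of two $s<20L$. Let $n_s$ be the number of these blocks. A sweep of step $s$ needs at most $6L/s+2\le46L/s$ blocks, so each family can be given $\lfloor n_ss/(92L)\rfloor$ such sweeps. Its squared steps add up to at least
\[
\sum_s\Big(\frac{n_ss^3}{92L}-s^2\Big)\ge\frac{(200L)^3}{64\cdot92L}-\frac43(20L)^2\ge400L^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:props}
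If props are allowed, the maximum overhang of any set of blocks is $\Theta(\Phi)$, and a stack with overhang $\Omega(\Phi)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Scale so that $w_{\max}=12n$, and take the groups $G_j$ of Lemma~\ref{lem:groups}. Let $v$ be the sum, over the nonempty groups, of the largest half-width in the group. Then $\sum\|G_j\|\le\sum\|G_j^-\|+3v$.

We form a second family as follows. Take the widest block of each group, sort these blocks by decreasing width, and cut the list into quadruples, discarding any remainder. Give each quadruple the least index of its members. The narrowest blocks of the quadruples have total half-width at least $(v-3w_{\max})/4$. Consequently, one of the two families, say $(H_j)$, satisfies
\[
m(H_j)\le\frac{2M}{128^j}\quad\text{and}\quad \Phi=O\Big(w_{\max}+\sum_jL_j\Big),\quad\text{where}\quad L_j=\Big\lfloor\frac{\|H_j^-\|}{200}\Big\rfloor .
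\]
Keep an index $j$ if $L_j>0$ and $L_l/2^l\le L_j/2^j$ for all $l>j$. Any other $j$ with $L_j>0$ has $L_j\le2^{j-l}L_l$ for a kept $l>j$. Hence the kept indices account for at least half of $\sum_jL_j$. From now on we use only these.

Stack all blocks outside the sets $H_j$ with their midpoints aligned. This tower forms the top of the stack and supplies a point load of at least $M/2$. Stage $j$ receives a point load $P\ge M/2^j$ at an integer $y$. With $L=L_j$ and $J=[y-4L,y+2L]$, it proceeds in three steps.
\begin{itemize}
\item[a)] Turn $P\delta_y$ into the force $P/2$ at $y+L$, together with a total force $P/2$ spread evenly over the integers of $J$.
\item[b)] Run the next stage, if there is one, on the force $P/2$ at $y+L$.
\item[c)] Gather everything that resulted from a) and b) next to its center of gravity.
\end{itemize}
Steps a) and c) each use one family from Lemma~\ref{lem:kit}. The load in a) has center of gravity $y$, and it is at least $\rho=P/(14L)$ at each integer of $J$. The blocks of this and all later stages weigh at most $P$ in total. Since $2\cdot2P\cdot6L/\rho=336L^2<400L^2$, Lemma~\ref{lem:gather} applies.

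For a), we gather the desired load into $P\delta_y$ with weightless blocks and reverse the moves. The actual weights pass straight down inside $J$ until step c).

For c), we must check that the next stage returns its load inside $J$. We argue by induction from the last stage. The midpoints used in stage $l\ge j$ are within $4\sum_{j\le i\le l}L_i\le2^{l-j+3}L_j$ of $y$. The center of gravity at the end of stage $j$ thus differs from $y$ by at most
\[
\frac{2^j}{M}\sum_{l\ge j}\frac{2M}{128^l}\,2^{l-j+3}L_j=16L_j\sum_{l\ge j}64^{-l}\le\frac{L_j}{2^j}.
\]
This is at most $L_i/2$ for every kept $i\le j$, so the returned load lies in the interval of the preceding stage.

The same bound shows that the final load lies within $\frac12\sum_jL_j+1$ of the axis of the tower. Some block covers the point $\sum_jL_j$ to the right of this axis. The overhang is therefore at least $\frac12\sum_jL_j-1$, and either this stack or the widest block alone achieves $\Omega(\Phi)$. All positions are integers of size $O(n^2)$, and all forces have a common denominator of polynomial length, so the construction takes polynomial time. Theorem~\ref{thm:upper} gives the matching upper bound.
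\end{proof}

\section{Blocks of Equal Height.}\label{sec:equal}

Without props, a force that waits to be collected must be carried by a block in every layer it crosses. If all heights are equal, the design of Figure~\ref{fig:pincer} then needs about $d^2$ blocks to reach distance $d$. It is better to collect some forces early and send them out again when they are needed. The same trade-off between storing and recomputing governs reversible computation.

\begin{definition}[Reversible Pebble Game]
There are fields $0,1,\dots,d$, and field $0$ always holds a pebble. In one \textit{turn}, a pebble may be placed on or removed from field $j+1$, provided that field $j$ holds a pebble. A \textit{play} starts and ends with only field $0$ pebbled, and it pebbles field $d$ at some time.
\end{definition}

Bennett's strategy~\cite{bennett} places a pebble $b^r$ fields ahead by advancing $b$ times by $b^{r-1}$ fields and then undoing the first $b-1$ advances in reverse order. This takes $(2b-1)^r$ turns and at most $r(b-1)+1$ new pebbles. Taking $b=2^r$ and undoing everything at the end, we obtain for each $r\ge1$ a play with $T$ turns and at most $p$ pebbles at any time, where
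\begin{equation}\label{eq:bennett}
d=2^{r^2},\qquad T\le2^{r+1}d,\qquad p\le4^r .
\end{equation}

\subsection{Turning a Play into a Wall.}

\begin{lemma}\label{lem:wall}
Consider a play with $T$ turns and at most $p$ pebbles at any time, an odd integer $N\ge3$, and a tower of weight $W$. Suppose we have \emph{bricks} of equal height, with half-widths in $[3/2,2]$ and masses at most
\[
m_0=\frac{W}{48000\,N^3(100T)^{d+1}} .
\]
Then $O(pTN^3)$ bricks and the tower form a balanced stack without props whose overhang is at least $2Nd$.
\end{lemma}

\begin{proof}
Set $R=1000N$, $\rho_0=W/(6N-2)$, and $\rho_j=\rho_0/(100T)^j$. Then
\begin{equation}\label{eq:light}
8Nm_0\le\rho_{d+1}/R .
\end{equation}
Forces between bricks act at integer \textit{sites}. Cell $i$ consists of the sites $2i$ and $2i+1$. A brick in \textit{position} $i$ has midpoint $2i+3/2$ and covers exactly the sites of cells $i$ and $i+1$. Bricks in distinct positions of the same parity do not overlap. The fields of the game are consecutive runs of $N$ cells, and the table ends at the last site of field $0$.

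\medskip\noindent\textit{Rounds.}
We build downward in \textit{rounds} of two layers. Between rounds, each cell either carries no force or is \textit{loaded}, with a force of at least $2m_0$ at both sites. Suppose a round is to turn $\mu$ into $\mu'$. Its upper layer has a brick in every even position that covers a cell loaded in $\mu$. Its lower layer has a brick in every odd position that covers a cell loaded in $\mu'$. We \textit{book} the weight $m$ of each brick on one such cell, replacing it by the forces $3m/2$ at the nearer site and $-m/2$ at the farther site. This preserves its sum and moment. Let $\omega$ be the sum of the booked weights, and let $\sigma=\mu'-\mu-\omega$.

The cells loaded in $\mu$ or $\mu'$ will be divided into \textit{zones} of at most $2N$ consecutive cells. Each zone will satisfy the following conditions for some $\rho\ge\rho_{d+1}$.
\begin{itemize}
\item[a)] On the zone, $\sigma$ has sum and moment zero, and $\sum_y|\sigma(y)|\le21\rho/R$.
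\item[b)] Every cell is loaded in both $\mu$ and $\mu'$ and has $\mu\ge\rho/2$ at its sites, except possibly for \textit{front cells}. A front cell is at an end of the zone, next to a cell of the zone that is not a front cell.
\end{itemize}

These conditions make the round balanced. By a), on each zone we can write
\[
\sigma=\sum_yg(y)\,(\delta_{y-1}-2\delta_y+\delta_{y+1}),
\]
where $g$ is the potential of $\sigma$ restricted to the zone. It vanishes except at interior sites, and $|g|\le4N\cdot21\rho/R<\rho/10$. Each nonzero term involves two adjacent cells of the zone. By b), the round contains the brick that covers both, and we assign the term to it.

Define the forces between the two layers as $\mu$ plus the booked weights and assigned terms of the upper layer. Equivalently, they are $\mu'$ minus those of the lower layer. Every brick is then in equilibrium, and these forces vanish at any site not covered by both layers.

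We must check that they are nonnegative. Outside the front cells, they are at least $\rho/2-4\rho/10-m_0/2\ge0$. At a front cell, all terms belong to one brick. In the other layer, the force changes by at most one booked weight, and only if the cell is loaded on that side of the round. It then carries at least $2m_0$ there, which suffices.

\medskip\noindent\textit{The opening.}
Center the tower on the middle cell of field $0$. Its weight is equivalent to $W/2$ at each site of this cell. Working outward symmetrically, raise the forces in two new cells at a time from $0$ to $\rho_0$, in $R$ equal increments, one per round. Then use $3NR$ rounds to raise the two end sites of the field to $2N\rho_0$. Take all these forces equally from the two middle sites, which end at $\rho_0$.

During the opening, we add the booked weights to these values and leave them where they are. Then $\sigma$ is symmetric, has sum zero, and satisfies $\sum|\sigma|\le8\rho_0/R$. The weights change a site by at most $3m_0$ per round, and by~\eqref{eq:light} by less than $\rho_0/4$ in all. A front cell gains at least $\rho_0/R-3m_0\ge2m_0$ per site and round. So a) and b) hold for a single zone with $\rho=\rho_0$.

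\medskip\noindent\textit{The turns.}
To place a pebble on field $j+1$, raise its cells one at a time, from left to right, from $0$ to $\rho_{j+1}$ per site. Use $R$ equal increments for each. Then use $3NR$ rounds to raise its two end sites to $2N\rho_{j+1}$. To remove the pebble, proceed in reverse order, starting from the current forces at the end sites. We maintain that the end sites of a pebbled field $j$ carry between $N\rho_j$ and $3N\rho_j$. Thus a turn takes $4NR$ rounds, each of which prescribes changes of at most $\rho_{j+1}/R$ at two sites.

One zone consists of field $j$ and the cells of field $j+1$ loaded before or after the round. Each other pebbled field is a zone by itself. In each zone, we adjust the two end sites of its leftmost field so that $\sigma$ has sum and moment zero. All remaining forces stay unchanged.

Consider a zone with leftmost field $i$. By~\eqref{eq:light}, the prescribed changes and the booked weights have total absolute value at most
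\[
2\rho_{i+1}/R+8Nm_0\le3\rho_{i+1}/R .
\]
The adjusted sites are $2N-1$ apart, and the zone has length at most $4N-1$. By the law of the lever, each adjustment is at most $9\rho_{i+1}/R$. This gives a) with $\rho=\rho_{i+1}$. Over the whole play, the adjustments at one site add up to at most $36NT\rho_{i+1}=0.36N\rho_i$. The end sites therefore stay in the required range, and b) holds as well.

At the end, only field $0$ is loaded, and the table carries it. The last site of field $d$ was loaded at some time, so the overhang is at least $2Nd$. There are $O(TN^2)$ layers, each with at most $pN$ bricks.
\end{proof}

\subsection{Choosing the Bricks.}

\begin{corollary}\label{cor:wall}
Let all blocks have equal height. Suppose $S\subseteq B$ consists of blocks with half-widths in $[3w/4,w]$, and $m(S)\le M/2^K$, where $1\le K\le|S|$. Then one can find in polynomial time a stack without props whose overhang is
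\[
\Omega\Big(w\,K^{2/3}|S|^{1/3}\big/32^{\sqrt{\log K}}\Big).
\]
\end{corollary}

\begin{proof}
Scale so that $w=2$, and let $c>0$ be a small absolute constant. If $|S|$ is bounded by a constant, one block suffices. Otherwise, after lowering $K$ by at most a constant factor, we may assume that $c(|S|/K)^{1/3}\ge3$. Let $N$ be the largest odd integer not exceeding this number. Use the play~\eqref{eq:bennett} with the largest $r\ge1$ for which $8^rd\le16K$. Then $d>K/32^r$ and $r\le2+\sqrt{\log K}$.

The blocks outside $S$ form a tower of weight $W\ge M/2$. Lemma~\ref{lem:wall} needs $O(8^rdN^3)=O(c^3|S|)$ bricks, so the lighter half of $S$ contains enough. Each of them weighs at most $2M/(2^K|S|)$. Since $(d+1)\log(100T)=O(r^2d)$, which is $o(8^rd)$ as $r\to\infty$, we have $(100T)^{d+1}=O(2^K)$. Thus $m_0=\Omega(M/(c^32^K|S|))$, and the bricks are light enough if $c$ is small. The overhang $2Nd$ is as claimed.
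\end{proof}

\begin{theorem}\label{thm:equal}
For blocks of equal height and arbitrary widths and masses, a stack without props and with overhang $\Phi/2^{O(\sqrt{\log n})}$ can be found in polynomial time. It approximates the maximum overhang within a factor $2^{O(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
Take the groups of Lemma~\ref{lem:groups}. Their half-widths fall into $O(\log n)$ ranges $[3w/4,w]$, and their indices fall into $O(\log n)$ ranges $q\le j<2q$. By the triangle inequality, the set $S$ of blocks belonging to some pair of ranges satisfies
\[
\sum_j\|G_j\|=O(\log^2n)\sum_j\|G_j\cap S\| .
\]
Let $K\le\min\{q,|S|\}$ be the number of groups that meet $S$. Then $m(S)\le2M/128^q\le M/2^K$. By concavity of the cube root, $\sum_j\|G_j\cap S\|\le wK^{2/3}|S|^{1/3}$. Either the stack of Corollary~\ref{cor:wall} or the widest block alone has the required overhang. Theorem~\ref{thm:upper} gives the approximation ratio.
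\end{proof}

\section{A Single Heavy Block.}\label{sec:heavy}

Could a cleverer wall avoid the loss caused by pebbling? Consider $n$ blocks of width one and equal height, of which one has mass $W\ge1$ and the others have mass one. For $W\ge n2^n$, each block can form its own group in~\eqref{eq:phi}, so $\Phi=n/2$. We show that stacks without props fall short of this value.

Blocki, Holman, and Lee~\cite{bhl} proved a lower bound of the same form for the cumulative cost of the reversible pebble game. We adapt the underlying idea that a stretch of fields must either stay occupied or be crossed repeatedly. Stacks have many more moves at their disposal than the game, so we work with potentials.

Fix a balanced stack with overhang $D$. A chain of touching blocks leads from the protruding block to the table, so $D\le n$. The blocks lie in layers. In this section, $V_t$ is the potential from Section~\ref{sec:upper} after the lowest $t$ \textit{layers}, and \textit{level} $t$ is the top of layer $t$, with the table at level $0$. The functions $V_t$ and $V_{t-1}$ agree outside disjoint open intervals of length one. By convexity, for any affine function $f$,
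\begin{equation}\label{eq:speed}
V_t\le f \text{ on } [a,b]\quad\text{implies}\quad V_{t\pm1}\le f\text{ on }[a+1,b-1].
\end{equation}

We only consider closed intervals $J\subseteq[0,D]$ whose interior avoids the midpoint of the heavy block. Call $J$ \textit{free} at level $t$ if no contact force at this level acts in its interior. Then, on $J$, the function $V_t$ is an affine function plus the potential of some unit weights. The latter lies between $0$ and $E=n^2$.

A \textit{$\theta$-passage} consists of an interval $J$ and two levels $t,t'$ at which $J$ is free, such that $|V_t-V_{t'}|\ge\theta$ somewhere on $J$. Its \textit{cost} is the sum, over all blocks between the two levels, of the length they cover in $J$.

\begin{lemma}\label{lem:passage}
Let $k\ge128$ be a power of two, and for $r\ge0$ set
\[
\theta_r=4E(10k)^r,\qquad c_r=\min\Big\{\frac14\Big(\frac{17}{16}\Big)^r,\ \frac{k}{1024}\Big\}.
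\]
Every $\theta_r$-passage on an interval $J$ of length $k^r$ costs at least $c_rk^r$.
\end{lemma}

\begin{proof}
Let $t_0,t_1$ be the two levels, in either order, and let $f_0,f_1$ be the affine parts of their potentials on $J$.

Suppose $r=0$. If the two potentials agreed at both points of $J$ at distance $1/4$ from its ends, then $|f_1-f_0|$ would be at most $E$ there and at most $2E$ on $J$. The potentials would differ by at most $3E<\theta_0$. So a block between the levels covers one of these points, and the cost is at least $1/4$.

For $r\ge1$, write $\theta=\theta_{r-1}$ and cut $J$ into $k$ equal pieces. We have $\max_J|f_1-f_0|\ge9k\theta$. An affine function bounded in absolute value by $x$ on one piece is bounded by $2kx$ on $J$. Hence every piece forms a $\theta$-passage with $t_0$ and $t_1$. Call a piece \textit{doubled} if some intermediate level $t$ splits this passage into two $\theta$-passages. If at least $k/16$ pieces are doubled, induction gives a cost of at least $\frac{17}{16}c_{r-1}k^r\ge c_rk^r$. Assume that fewer are doubled.

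The maximum of $|f_1-f_0|$ is attained at an end of $J$. Let $J'$ be the quarter of $J$ at that end. After exchanging $t_0$ and $t_1$ if necessary, $f_1-f_0\ge4.5k\theta$ on $J'$. Consider the intervals
\[
A_t=\{x\in J' : V_t(x)\le f_0(x)+2\theta\}.
\]
We have $A_{t_0}=J'$ and $A_{t_1}=\emptyset$. By~\eqref{eq:speed}, their lengths change by at most two per level. Thus at least $|J'|/4=k^r/16$ intermediate levels satisfy $0<|A_t|\le|J'|/2$.

At such a level $t$, at least $k/8$ pieces of $J'$ are not contained in $A_t$. We claim that each of them that is free at $t$ is doubled. Somewhere on the piece, $V_t>f_0+2\theta\ge V_{t_0}+\theta$, which gives the first passage. If the second failed, then $|V_t-f_1|\le2\theta$ on the piece. Convexity would give $V_t\ge f_1-(4k-2)\theta$ throughout $J$. At a point of $A_t$, this implies $f_1-f_0\le4k\theta$, a contradiction.

Therefore, at each of these levels, at least $k/16$ pieces are not free. A block meets the interiors of at most two pieces, and at most two blocks of a layer cross an end of $J$. So the layer below the level has at least $k/32-2\ge k/64$ blocks inside $J$. The cost is at least $(k^r/16)(k/64)\ge c_rk^r$.
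\end{proof}

\begin{theorem}\label{thm:heavy}
Consider $n$ blocks of width one and equal height, one of mass $W\ge1$ and the others of mass one. Without props, the maximum overhang is at most $n/2^{\Omega(\sqrt{\log n})}$, uniformly in $W$. For $W\ge n2^n$, it is $n/2^{\Theta(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:wall}, with $S$ the set of light blocks and $K=n-1$.

For the upper bound, we may assume that $n$ is large and $D\ge\sqrt n$. Let $k=2^{\lceil\sqrt{\log n}\rceil}$ and $r=\lfloor\frac14\sqrt{\log n}\rfloor$. Then
\[
k^r\le n^{1/4+o(1)},\qquad \theta_r\le n^3,\qquad c_r=2^{\Omega(\sqrt{\log n})}.
\]
Apply~\eqref{eq:tail} with the least $j\ge0$ such that $M/2^j\le2n^3$. All masses are at least one, so only $O(\log n)$ of the groups in that sum are nonempty. Hence $z_j\ge D-O(n^{1/3}\log n)\ge3D/4$. In particular, $j\ge1$ and $M/2^j>n^3$. By~\eqref{eq:threshold}, one of the potentials of Section~\ref{sec:upper} exceeds $\theta_r$ at $2D/3$. At most one block per layer changes the potential at this point, so this also happens at some level.

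The set $\{x:V_t(x)\le\theta_r\}$ is a half-line. It contains $0$ for $t=0$, and by~\eqref{eq:speed} its end moves by at most one per level. Consequently, there are at least $D/6$ levels at which $V_t>\theta_r$ throughout $[0,D/2]$.

Choose $q\ge D/(3k^r)$ nonoverlapping intervals of length $k^r$ in $[0,D/2]$ whose interiors avoid the midpoint of the heavy block. An interval that is free at one of these levels forms a $\theta_r$-passage with level $0$. If at least half of the intervals do so, Lemma~\ref{lem:passage} gives $n\ge c_rk^rq/2\ge c_rD/6$. Otherwise, at least $D/6$ layers have at least $q/4$ blocks each, and $n\ge Dq/24\ge Dn^{1/5}$. Both cases give the claim.
\end{proof}

\section{Hardness of Approximation.}\label{sec:hard}

We now allow arbitrary heights but no props. No stack reaches farther than the total width of its blocks, so placing only the widest block is a $2n$-approximation. To see that this is nearly the best possible guarantee, we design blocks that fit together as in Figure~\ref{fig:pincer} only if an instance of the following NP-complete problem~\cite{garey} has a solution.

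\begin{definition}[Subset Sum]
Given positive integers $c_1,\dots,c_r$ and $c$, decide whether some of the $c_i$ add up to $c$.
\end{definition}

Let $Z=1+c+\sum_ic_i$, and define
\[
a_i=4^iZ+c_i,\qquad a_{r+i}=4^iZ\qquad(1\le i\le r),\qquad \tau=c+Z\sum_{i=1}^r4^i .
\]
In a yes-instance, $\tau$ is the sum of some of $a_1,\dots,a_{2r}$. In a no-instance, $\tau$ is not even of the form $\sum_ie_ia_i$ with $e_i\in\{-1,0,1\}$. Indeed, such an equation reads
\[
Z\sum_{i=1}^r(e_i+e_{r+i}-1)4^i=c-\sum_{i=1}^re_ic_i .
\]
The right side is less than $Z$ in absolute value, so both sides vanish. The coefficients of the powers of four are at most three in absolute value, so $e_i+e_{r+i}=1$ for all $i$. Thus $e_i\in\{0,1\}$, and the instance has a solution.

For a positive integer $d$, let $n=(2r+3)d+2$ and $Q=1+n(\tau+\sum_ia_i)$. We use the following $n$ blocks:
\begin{itemize}
\item for $j=0,\dots,d$, two \textit{beams} $A_j$ and $A_j'$ of heights $Q^{3j}$ and $Q^{3j+1}$,
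\item for $j=1,\dots,d$, a set of $2r$ \textit{shims} of heights $a_iQ^{3j+2}$, and
\item for $j=0,\dots,d-1$, a \textit{post} of height $\sum_{l=j+1}^d(Q^{3l}+Q^{3l+1}+\tau Q^{3l+2})$.
\end{itemize}
The beams have half-width three. The shims and posts are \textit{thin}, with half-width $1/(2n)$. The beam $A_0$ has mass $W=2^dn(2d+2)$, and every other block has mass one.

\begin{lemma}\label{lem:yes}
In a yes-instance, there is a balanced stack with overhang $2d+2$.
\end{lemma}

\begin{proof}
For this proof, put the edge of the table at $x=1$. Both $A_j$ and $A_j'$ have midpoint $2j$. Stack $A_0',\dots,A_d',A_d$ in this order from the table upward. For $j=d-1,\dots,0$, place a column of shims of total height $\tau Q^{3(j+1)+2}$ on the midpoint of $A_{j+1}$, and stand post $j$ on $A_j'$ at $x=2j-2$. The post is to the left of all blocks between $A_j'$ and $A_j$, and its top is level with that of the column. Lay $A_j$ on both.

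The weight of $A_j$ and the force it receives both act at its midpoint. Let $P_j$ be their sum. For $j<d$, the beam passes half of $P_j$ to its post and half to the column, so $P_j\ge W/2^j$ for all $j$. The beam $A_d$ passes $P_d$ straight down.

Each $A_j'$ passes on a single force. It is the resultant of $P_j$ at $2j$ and at most $n$ unit weights within distance $2d+2$ of that point. By the choice of $W$, it acts in $[2j-1,2j+1]$. There $A_j'$ touches $A_{j-1}'$ or, for $j=0$, the table. The stack is balanced, and $A_d$ reaches $x=2d+3$.
\end{proof}

\begin{lemma}\label{lem:no}
In a no-instance, every balanced stack has overhang at most $16+8\ln n$.
\end{lemma}

\begin{proof}
Consider a relation $\sum_ie_ih_i=0$ with $e_i\in\{-1,0,1\}$. By the choice of $Q$, the coefficient of each power of $Q$ vanishes. Let $s_l$ be the sum of the coefficients of the posts $j<l$. The powers $Q^{3l}$ and $Q^{3l+1}$ show that $A_l$ and $A_l'$ both have coefficient $-s_l$, so $|s_l|\le1$. If $s_l\ne0$, the power $Q^{3l+2}$ expresses $\tau$ as a signed sum of some of the $a_i$, which is impossible. Hence no such relation involves a beam.

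Say that a block \textit{rests} on a block, or on the table, if it exerts a positive force on it. From each block, there is a descending path to the table in which each block rests on the next. Two such paths from the same block have equal total height, so they contain the same beams. Define the \textit{parent} of a block as the first beam below it on these paths, or as the table if there is none.

For a beam $i$, let $S_i$ consist of $i$ and all blocks whose descending paths pass through $i$. No block outside $S_i$ rests on a block of $S_i$, and only $i$ rests on anything outside $S_i$. The center of gravity of $S_i$ is therefore an average of the points at which $i$ exerts force. Each of these points is on the parent of $i$ or is joined to it by thin blocks, whose total width is at most one. So this center of gravity is within horizontal distance one of the parent. The same is true of the midpoint of any thin block.

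Let $i_1$ be any beam, and let $i_2,\dots,i_q$ be its successive parents, the last of which has the table as its parent. Let $y_j$, $M_j$, and $n_j$ be the center of gravity, mass, and size of $S_{i_j}$. The set $S_{i_{j+1}}$ consists of $i_{j+1}$, the thin blocks with this parent, and the sets $S_i$ of the beams with this parent. All these parts have their centers of gravity within distance four of the midpoint of $i_{j+1}$. Thus
\[
y_j-y_{j+1}\le8\,\frac{M_{j+1}-M_j}{M_{j+1}} .
\]
The fraction is at most one in the step that adds the heavy beam, if there is such a step. In every other step, it is at most $(n_{j+1}-n_j)/n_{j+1}\le\ln(n_{j+1}/n_j)$. Since $y_q\le1$, we get $y_1\le9+8\ln n$. The beam $i_1$ covers $y_1$ and has width six, and a thin block extends at most one unit beyond its parent.
\end{proof}

\begin{theorem}\label{thm:hard}
For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate the maximum overhang of $n$ blocks of arbitrary heights, without props, within a factor $n^{1-\epsilon}$. This holds even if there are only two widths and all blocks but one have the same mass.
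\end{theorem}

\begin{proof}
Take $d=(2r+5)^{\lceil2/\epsilon\rceil}$. The instance has polynomial encoding length, and $n\le(2r+5)d\le d^{1+\epsilon/2}$. For all sufficiently large $r$,
\[
\frac{2d+2}{16+8\ln n}>d^{1-\epsilon/2}\ge n^{1-\epsilon}.
\]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, an $n^{1-\epsilon}$-approximation would decide Subset Sum.
\end{proof}

\section{Conclusion.}

When several blocks per layer are allowed, the widths and masses limit the overhang through the single quantity $\Phi$, and the heights decide how much of it can be realized. With props, a constant fraction of $\Phi$ is attainable in polynomial time. With equal heights and no props, the worst-case ratio between $\Phi$ and the maximum overhang is $2^{\Theta(\sqrt{\log n})}$. With arbitrary heights and no props, even an $n^{1-\epsilon}$-approximation is NP-hard, although our reduction relies on exact coincidences between heights of very different sizes. Theorem~\ref{thm:heavy} limits the accuracy of $\Phi$ and does not rule out better algorithms. Whether blocks of equal height admit a constant-factor approximation remains open.

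\end{document}
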